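# The worst-case number of large residuals of an inertial shrinking projection algorithm: exact exponents in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inertial shrinking projection algorithm of Ngwepe, Jolaoso, Aphane and Adiele for split variational inclusion and fixed point problems in $\mathbb R^d$, $d\ge2$. The relaxation parameters are constant, and the starting point lies within distance one of a solution. We ask how many iterations can have residual at least $\varepsilon$. For inertial parameters in $[-1,0]$, including the non-inertial case, the worst-case number is $\varepsilon^{-a_d+o(1)}$, where $a_2=1$, $a_3=4/3$ and $a_{d+2}=1+a_d/2$. For every constant inertial parameter outside $[-1,0]$, it is of order $\varepsilon^{-2}$, already in the plane. The exponent $a_d$ also gives the worst-case number of iterations needed by the non-inertial shrinking projection method to bring the residuals of two or more quasi-nonexpansive mappings below $\varepsilon$.

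**Keywords:** shrinking projection, inertial algorithm, split inclusion problem, iteration complexity, nested convex sets

**MSC 2020:** 47J25, 65K15, 65Y20, 52A20

## 1 Introduction

Let $H$ be a real Hilbert space and $A:\mathbb R^d\to H$ a linear operator. Let $B_1$ and $B_2$ be maximal monotone operators on $\mathbb R^d$ and $H$, and let $T:\mathbb R^d\to\mathbb R^d$ be weak relatively nonexpansive. The problem is to find a point of
$$\mathrm{Sol}=\{x:\ 0\in B_1x,\quad 0\in B_2Ax,\quad Tx=x\}.$$

Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method,
$$C_{n+1}=\{x\in C_n:\ |x-z_n|\le|x-x_n|\},\qquad x_{n+1}=P_{C_{n+1}}x_0,$$
where $z_n$ is a Mann step from $x_n$. Later versions, such as [3], compute $z_n$ from an inertial point $w_n=x_n+\theta_n(x_n-x_{n-1})$, following Alvarez and Attouch [4]. Ngwepe et al. [1] proposed a scheme of this kind for the problem above and its Banach space analogue. They allow bounded inertial parameters of either sign. Their analysis rests on the fact that the residual $|w_n-z_n|$ tends to zero.

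This suggests a question. *How many residuals can exceed $\varepsilon$, and how does the answer depend on the dimension and on the sign of the inertia?*

Two bounds follow from known arguments. The square summability argument used by Bauschke and Combettes [5] for Haugazeau's method gives $O(\varepsilon^{-2})$. Comparing volumes of parallel bodies, in the spirit of Dudley [6], gives $O(\varepsilon^{-(d+1)/2})$ without inertia, which is no improvement for $d\ge3$. Pang [7] obtained rates for Haugazeau's method under a regularity assumption that is not made here. The length bound of Manselli and Pucci [8] concerns steepest descent through nested convex sets, and does not apply to projections of one fixed point.

For $d\ge2$, put
$$a_d=\begin{cases}2-2^{-(d-2)/2},&d\text{ even},\\[2pt] 2-\tfrac23\,2^{-(d-3)/2},&d\text{ odd}.\end{cases}\tag{1}$$
With the initial distance normalized to one, the contributions are as follows.

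- (i) In a smooth 2-uniformly convex space of dimension $d$, at most $\varepsilon^{-a_d+o(1)}$ of the Bregman projections of a point onto nested closed convex sets are at distance at least $\varepsilon$ from the next set (Theorem 4.1).
- (ii) For the Euclidean algorithm of [1] with constant relaxation parameters, the worst-case number of residuals of size at least $\varepsilon$ has exponent $a_d$ if all $\theta_n\in[-1,0]$. It has exponent $2$ if $\theta_n$ is a constant outside $[-1,0]$ (Theorem 4.3).
- (iii) For the non-inertial Euclidean method with one cut for each of at least two mappings, $a_d$ is the exact exponent of the iteration complexity (Corollary 4.5).

Section 2 collects preliminary results. Section 3 states the algorithm and solves an extremal problem for affine functions. Section 4 derives the complexity theorems. Sections 5–7 contain illustrations, a discussion and the conclusion.

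## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms, and $\mathbf e_i$ for the coordinate vectors. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimension and on parameters declared fixed.

A mapping $T$ on $\mathbb R^d$ is *quasi-nonexpansive* if its fixed point set $F(T)$ is nonempty and $|Tx-x^*|\le|x-x^*|$ for all $x$ and all $x^*\in F(T)$. It is *weak relatively nonexpansive* if, in addition, $v_n\to v$ and $v_n-Tv_n\to0$ imply $v\in F(T)$. Continuous quasi-nonexpansive mappings have this property.

In a smooth 2-uniformly convex space $E$ with normalized duality mapping $J$, let
$$\Delta(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\langle Jy,x-y\rangle.$$
There is $\tau>0$ such that $\tau\|x-y\|^2\le\Delta(x,y)\le\langle Jx-Jy,x-y\rangle$ [9]. The Bregman projection $\Pi_Cx_0$ is the minimizer of $\Delta(\cdot,x_0)$ over $C$.

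**Lemma 2.1.** *Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex subsets of $E$. Put $x_n=\Pi_{C_n}x_0$, $t_n=\Delta(x_n,x_0)$ and $\xi_n=Jx_n-Jx_0$. For $k>n$,*
$$\tau\|x_k-x_n\|^2\le t_k-t_n,\qquad 0\le\langle\xi_n,x_k-x_n\rangle\le t_k-t_n,\qquad \|\xi_n\|_*\ge\sqrt{\tau t_n}.$$

**Proof.** We have $t_k-t_n=\Delta(x_k,x_n)+\langle\xi_n,x_k-x_n\rangle$. The last term is nonnegative because $x_k\in C_n$ and $x_n$ is optimal. Also $t_n\le\langle\xi_n,x_n-x_0\rangle\le\|\xi_n\|_*\sqrt{t_n/\tau}$. $\square$

The next statement is the Hölder property of Hilbert's curve.

**Lemma 2.2.** [10] *If $\Lambda$ is a power of two, the grid $\{0,\dots,\Lambda-1\}^2$ can be listed as $v_1,\dots,v_{\Lambda^2}$ so that $|v_i-v_k|^2\lesssim|i-k|$, with an absolute constant.*

We also need a functional form of the planar parallel body argument.

**Lemma 2.3.** *Let $L\ge1$, and let $g_0\le\dots\le g_r$ be convex 2-Lipschitz functions on a compact interval $\Sigma$, with values in a common interval of length $7L$. If $\max(g_i-g_{i-1})\ge\frac12$ for $1\le i\le r$, then $r\lesssim L^{3/2}\log(2+|\Sigma|)$.*

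**Proof.** If $\Sigma$ is a point, then $r\le14L$. Otherwise divide $\Sigma$ into $O(\log(2+|\Sigma|))$ closed intervals, each of length at most one or at most its distance from the endpoints of $\Sigma$. Fix one of them and rescale it to $[0,1]$. By the Lipschitz bound in the first case and convexity in the second, the $g_i$ become $7L$-Lipschitz there. Consider the Moreau envelopes
$$G_i(w)=\min_{0\le p\le1}\{g_i(p)+L(p-w)^2\}.$$
They increase with $i$, and $G_r-G_0\le7L$. Each $G_i$ is convex, and $G_i(w)-Lw^2$ is concave.

Suppose $g_i(p)-g_{i-1}(p)\ge\frac12$ with $p\in[0,1]$. Choose a subgradient $a$ of $g_i$ at $p$ with $|a|\le7L$, and put $w=p+a/(2L)$. The minimum defining $G_i(w)$ is attained at $p$, so $\phi=G_i-G_{i-1}$ satisfies $\phi(w)\ge\frac12$. Hence
$$\phi(w+u)+\phi(w-u)\ge1-2Lu^2\ge\tfrac12\qquad\text{for }0\le u\le1/(2\sqrt L).$$
Thus $\int_{-4}^5\phi\ge1/(4\sqrt L)$. Since $\int_{-4}^5(G_r-G_0)\le63L$, there are $O(L^{3/2})$ such indices $i$. $\square$

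## 3 Main results

The following is the scheme of [1, Corollary 4.4], started at $x_1=x_0$ with $C_1=\mathbb R^d$. As usual, $J_\lambda^B=(I+\lambda B)^{-1}$ with $\lambda>0$.

**Algorithm 3.1.** Assume $\mathrm{Sol}\ne\emptyset$. Let $\beta_n,\delta_n\in(0,1)$ and $\theta_n\in\mathbb R$. For $n\ge1$, compute
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad \zeta_n=(I-J_\lambda^{B_2})Aw_n,\\
y_n=J_\lambda^{B_1}(w_n-\mu_nA^*\zeta_n),\\
z_n=\beta_nw_n+(1-\beta_n)\big(\delta_ny_n+(1-\delta_n)Ty_n\big),\\
C_{n+1}=\{x\in C_n:\ |x-z_n|\le|x-w_n|\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}$$
where $\mu_n\ge0$ and $\mu_n|A^*\zeta_n|^2\le2\|\zeta_n\|^2$.

We call $|w_n-z_n|$ the *residual*. It equals $(1-\beta_n)|w_n-y_n|$ if $T=I$, and $(1-\beta_n)(1-\delta_n)|w_n-Tw_n|$ if $B_1=B_2=0$.

**Lemma 3.2.** *For every $n$, $\mathrm{Sol}\subset C_n$ and $|w_n-z_n|\le2\operatorname{dist}(w_n,C_{n+1})$.*

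**Proof.** Let $x^*\in\mathrm{Sol}$. Monotonicity of $B_2$ gives $\langle\zeta_n,Aw_n-Ax^*\rangle\ge\|\zeta_n\|^2$. The stepsize condition then gives $|w_n-\mu_nA^*\zeta_n-x^*|\le|w_n-x^*|$. Neither $J_\lambda^{B_1}$ nor $T$ increases the distance to $x^*$, so $|z_n-x^*|\le|w_n-x^*|$. The second assertion is the triangle inequality. $\square$

The exponents (1) come from the following extremal problem.

**Definition 3.3.** Let $m\ge0$ and $Q=[-1,1]^m$. For an affine function $\ell(\alpha)=\ell(0)+\langle\alpha,p\rangle$, put $\|\ell\|=\max_Q|\ell|=|\ell(0)|+|p|_1$. A sequence $\ell_1,\dots,\ell_N$ of affine functions

1. is a *chain* if for each $n$ there is $\alpha_n\in Q$ such that $\ell_k(\alpha_n)\ge\ell_n(\alpha_n)+1$ for all $k>n$;
2. has *budget* $V$ if there are times $0\le t_1\le\dots\le t_N\le V$ with $\|\ell_k-\ell_n\|^2\le t_k-t_n$ for all $k>n$.

For $R\ge1$, let $N_m(R)$ be the greatest length of a chain in $m$ variables with budget $R^2$.

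Consecutive times of a chain differ by at least one, so $N_m(R)\le2R^2$. The constants $n=0,\dots,\lfloor R\rfloor$, with times $Rn$, show that $N_0(R)\ge R$. Clearly $N_0(R)\le R+1$.

We use two rules for budgets.

- A concatenation of $r$ sequences of budget $V$, whose union has diameter at most $D$, has budget $r(V+D^2)$. To see this, insert time gaps of length $D^2$.
- If $(\ell_n)_{n\le N}$ has budget $V$ and $(g_i)$ has budget $V'$, then the *lexicographic sum* $(\ell_n+g_i)$, ordered first by $n$, has budget $2V+4NV'$. Suitable times are $2t_n+4(n-1)V'+2t_i'$.

Put $b_m=a_{m+2}$, so that $b_0=1$, $b_1=4/3$ and $b_{m+2}=1+b_m/2$.

**Lemma 3.4.** *For every $m\ge0$, $N_m(R)\gtrsim R^{b_m}$.*

**Proof.** The case $m=0$ was treated above.

*The case $m=1$.* We construct lists $\mathcal P_k$ of $6^k$ pairs $(v,h)\in[0,W_k]\times\{0,\dots,3^k-1\}$ such that
$$h'-h+(v'-v)^2\ge1\quad\text{whenever $(v',h')$ comes after $(v,h)$.}\tag{2}$$
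Start with the single pair $(0,0)$ and $W_0=0$. Let $\mathcal P_{k+1}$ consist of the six translates
$$\mathcal P_k+\big(c(W_k+3^{k/2}),\ r3^k\big),\qquad r=0,1,2,\quad c=0,1,$$
ordered first by $r$. Between different values of $r$ we have $h'-h\ge1$. For equal $r$ and different $c$ we have $h'-h\ge1-3^k$ and $(v'-v)^2\ge3^k$. So (2) persists. Also $W_{k+1}=2W_k+3^{k/2}$, which gives $W_k\le2^{k+2}$.

Fix $K$ and put $\Lambda=2^{K+2}$. To a pair $(v,h)$ with $0\le v\le\Lambda$, associate the function $h+v^2-2\Lambda v\alpha$. At $\alpha=v/\Lambda$, the function of $(v',h')$ exceeds that of $(v,h)$ by the left side of (2). Lists satisfying (2) therefore give chains.

For $k\le K$, any translate of $\mathcal P_k$ inside the strip $0\le v\le\Lambda$ gives a set of functions of diameter $O(2^{K+k})$. These translates thus have a common budget $V_k$, with $V_0=0$ and $V_{k+1}\le6V_k+O(4^{K+k})$. Hence $V_K\lesssim24^K$.

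Now form the lexicographic sum of the constants $3^Kn$, $0\le n\le(8/3)^K$, with the chain given by $\mathcal P_K$. Property (2) still holds. The length is at least $16^K$ and the budget is $O(64^K)$. This proves $N_1(R)\gtrsim R^{4/3}$.

*From $m$ to $m+2$.* Take a chain $(\ell_n)$ of length $N=N_m(R)$ and budget $R^2$. Let $\Lambda$ be the largest power of two with $\Lambda^4N\le2R^2$. With $v_i$ from Lemma 2.2, put
$$g_i(\gamma)=|v_i|^2-2\Lambda\langle\gamma,v_i\rangle,\qquad\gamma\in[-1,1]^2.$$
Then $(g_k-g_i)(v_i/\Lambda)=|v_k-v_i|^2\ge1$ for all $k\ne i$. So the lexicographic sum $\ell_n(\alpha)+g_i(\gamma)$ is a chain, as witnessed by the points $(\alpha_n,v_i/\Lambda)$.

Since $\|g_k-g_i\|^2\lesssim\Lambda^2|k-i|$, the sequence $(g_i)$ has budget $O(\Lambda^4)$. The new chain has budget $O(R^2)$ and length $\Lambda^2N\gtrsim R\sqrt N\gtrsim R^{1+b_m/2}$. $\square$

The next lemma is the main step. It shows that a long chain yields either a long chain in fewer variables or a long subsequence with a much larger margin.

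**Lemma 3.5.** *Fix integers $m\ge1$ and $s\ge13$, and let $j=\min\{m,2\}$. Write $a\lessapprox b$ for $a\le(\log R)^Kb$, where $K$ depends only on $m$ and $s$. Put*
$$N=N_m(R),\qquad q=R^{1/s},\qquad\sigma=q^2R/\sqrt N.$$
*For all sufficiently large $R$, at least one of the following holds:*

- (A) *$N\lessapprox\sigma^jN_{m-j}(2R)$;*
- (B) *$N\lessapprox L^{(j+1)/2}N_m(R/L)$ for some $L\in[q,R]$.*

**Proof.** Since $R^{4/3}\lesssim N\le2R^2$, we have $q\le\sigma\le\sqrt R$ for large $R$. Take a chain $\ell_n(\alpha)=\ell_n(0)+\langle\alpha,p_n\rangle$ of length $N$ and budget $R^2$, with points $\alpha_n$ and times $t_n$.

*Step 1: Windows.* Call $1,q,\dots,q^s$ the *scales*. For each scale $\rho$, divide $\{1,\dots,N-1\}$ into *windows* according to the value of $\lfloor t_n/\rho^2\rfloor$. There are at most $2R^2/\rho^2$ windows, and $|p_k-p_n|\le\rho$ within each. For a window $I$, put
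$$h_I=\min\{\ell_k:\ \max I<k\le N\}.$$
For $n\in I$, the number $\max_Q(h_I-\ell_n)$ lies in $[1,R]$. Sort these numbers dyadically at each of the $s+1$ scales. We obtain an index set $S$ with $|S|\gtrapprox N$, and numbers $L(\rho)\in[1,R]$, such that
$$L(\rho)\le\max_Q(h_I-\ell_n)<2L(\rho)\tag{3}$$
whenever $I$ is a window of scale $\rho$ and $n\in I\cap S$.

*Step 2: Wide indices.* For $n\in S$, consider the convex set
$$U_n=\{\alpha\in Q:\ \ell_n(\alpha)\le\ell_k(\alpha)\text{ for all }k\in S,\ k>n\}.$$
It contains $\alpha_n$. On $U_n'=\frac12(\alpha_n+U_n)$ we have $\ell_k-\ell_n\ge\frac12$ for all later $k\in S$. Call $n$ *wide* if the projection of $U_n$ onto some $j$ coordinates has $j$-dimensional measure at least $\sigma^{-j}$. Otherwise call it *narrow*.

Suppose that at least half of $S$ is wide. By averaging, we can fix the values of some $j$ coordinates so that the resulting slice of $Q$ meets $U_n'$ for $\gtrsim|S|\sigma^{-j}$ indices $n$. The corresponding functions $2\ell_n$, restricted to the slice, form a chain with budget $4R^2$. This gives (A). From now on, assume that at least half of $S$ is narrow.

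*Step 3: Conjugate functions.* Fix a scale $\rho$ and a window $I$. Write $L=L(\rho)$ and $p_I=p_{\min I}$. For a continuous function $h$ on $Q$, define the convex function
$$h^\circ(p)=\max_{\alpha\in Q}\{h(\alpha)-\langle\alpha,p\rangle\}.$$
For $n\in I\cap S$, let $h_n$ be the minimum of $h_I$ and the $\ell_k$ with $k\in I\cap S$, $k\ge n$. Define $h_n^+$ in the same way with $k>n$. Put $f_n=h_n^\circ$, $f_n^+=(h_n^+)^\circ$ and $F=h_I^\circ$. By (3),
$$F-2L\le f_n\le f_n^+\le F,\qquad f_n^+\le f_k\quad(n<k\text{ in }I\cap S).\tag{4}$$
Consider the symmetric set
$$M_n=\{v:\ |\langle\alpha-\alpha_n,v\rangle|\le\tfrac12\text{ for all }\alpha\in U_n\}.$$
We claim that, for $v\in M_n$,
$$f_n(p_n+v)\le\ell_n(0)-\langle\alpha_n,v\rangle+\tfrac12\le f_n^+(p_n+v)-\tfrac12.\tag{5}$$

The second inequality follows by taking $\alpha=\alpha_n$ in the definition of $f_n^+$. The first says that
$$(h_n-\ell_n)(\alpha)\le\tfrac12+\langle\alpha-\alpha_n,v\rangle\qquad(\alpha\in Q).$$
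This is clear on $U_n$, since $h_n\le\ell_n$. For $\alpha\notin U_n$, write $\alpha=\alpha_n+t(\alpha'-\alpha_n)$, where $t>1$ and $\alpha'$ is the last point of $U_n$ on the segment from $\alpha_n$ to $\alpha$. Some later $k\in S$ has $\ell_k(\alpha')=\ell_n(\alpha')$. Whether or not $k\in I$, we have $h_n\le\ell_k$. Therefore
$$(h_n-\ell_n)(\alpha)\le(\ell_k-\ell_n)(\alpha)\le1-t\le\tfrac12-\tfrac t2\le\tfrac12+\langle\alpha-\alpha_n,v\rangle.$$
This proves (5).

*Step 4: The case $m=1$.* Choose the largest scale $\rho\le\sigma/2$, so that $\rho>\sigma/(2q)$. For a narrow $n\in I\cap S$, the interval $U_n$ has length less than $1/\sigma$. Hence $p_I-p_n\in M_n$. By (4) and (5), evaluated at $p_I$, each window contains at most $4L$ narrow indices. Thus
$$N\lessapprox LR^2/\rho^2\lesssim LN/q^2,$$
and so $L\ge q$ for large $R$.

Select one narrow index from each window that contains one. By (3), the selected functions $\ell_n/L$ form a chain. Its budget is $(R/L)^2$ and its length is $\gtrapprox N/L$. This gives (B).

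*Step 5: The case $m\ge2$, choice of scale.* There is a set $S'\subset S$ of $\gtrapprox N$ narrow indices and a number $D\in[1/\sigma,2\sqrt m]$ such that
$$D\le\max\{\operatorname{diam}U_n,\,1/\sigma\}<2D\qquad(n\in S').$$
Each of these sets $U_n$ lies within distance $O(1/(\sigma^2D))$ of a line. This is immediate if $\operatorname{diam}U_n\le1/\sigma$. Otherwise take the line through a diameter. Every triangle in $U_n$ has area $O(\sigma^{-2})$, because its projections onto the coordinate planes do, and the assertion follows. If $e_n$ is a unit vector along the line, then
$$|\langle\alpha-\alpha_n,v\rangle|\le2D|\langle e_n,v\rangle|+O\big(|v|/(\sigma^2D)\big)\qquad(\alpha\in U_n).\tag{6}$$

Let $\kappa>0$ be a small constant depending only on $m$. For large $R$ we have $1\le\kappa\sigma^2D\le R$. Choose the largest scale $\rho\le\kappa\sigma^2D$, and put $w=\min\{\rho,1/(8D)\}$. Since $\rho>\kappa\sigma^2D/q$ and $D\ge1/\sigma$,
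$$\rho w\gtrsim\sigma^2/q^2=q^2R^2/N.\tag{7}$$

For a window $I$ of this scale, consider the $m$ segments
$$\Sigma_i=\{p_I+t\mathbf e_i:\ |t|\le(1+\sqrt m)\rho\}.$$
Assign to each $n\in I\cap S'$ an index $i$ with $|\langle e_n,\mathbf e_i\rangle|\ge m^{-1/2}$. The hyperplane $p_n+e_n^\perp$ meets $\Sigma_i$ at a parameter $|t|\le\sqrt m\,\rho$. Take the subsegment of length $2w$ centred there. Its points $p_n+v$ satisfy $|\langle e_n,v\rangle|\le w$ and $|v|\le(2+\sqrt m)\rho$. By (6), it lies in $p_n+M_n$ if $\kappa$ is small enough.

On this subsegment, $f_n^+-f_n\ge\frac12$. Integrating over the $\Sigma_i$ and using (4), we obtain $|I\cap S'|\,w\lesssim L\rho$. Summing over windows and using (7) gives
$$N\lessapprox LR^2/(\rho w)\lesssim LN/q^2.$$
Again $L\ge q$ for large $R$.

*Step 6: The case $m\ge2$, selection.* For a window $I$ and $\gamma\in Q$, let
$$X(\gamma)=\{n\in I\cap S':\ \ell_n(\gamma)\le h_I(\gamma)\}.$$
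We show that $|X(\gamma)|\lessapprox L^{3/2}$. Add the affine function $\langle\gamma,p\rangle-h_I(\gamma)$ to $F$, $f_n$ and $f_n^+$, and denote the results with bars. Then $\bar F\ge0$, so $\bar f_n\ge-2L$. For $n\in X(\gamma)$ and $v\in M_n$, (5) gives
$$\bar f_n(p_n+v)+\bar f_n(p_n-v)\le2\big(\ell_n(\gamma)-h_I(\gamma)\big)+1\le1.$$
Consequently $\bar f_n\le2L+1$ and $\bar F\le5L$ on $p_n+M_n$.

On the interval $\Sigma_i\cap\{\bar F\le5L\}$, all the functions $\bar f_n,\bar f_n^+$ are convex and 2-Lipschitz, with values in $[-2L,5L]$. Every $n\in X(\gamma)$ assigned to $i$ produces an increase of at least $\frac12$ somewhere on this interval. By (4) and Lemma 2.3, there are $O(L^{3/2}\log R)$ such indices. Summing over $i$ gives the bound on $|X(\gamma)|$.

By (3), each $n\in I\cap S'$ has a point $\gamma_n\in Q$ with $h_I(\gamma_n)\ge\ell_n(\gamma_n)+L$. In each window, repeatedly select the first remaining index $n\in S'$ and remove $X(\gamma_n)$ from further consideration. This selects $\gtrapprox N/L^{3/2}$ indices in total.

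If $n<k$ are selected and $n\in I$, then
$$\ell_k(\gamma_n)\ge h_I(\gamma_n)\ge\ell_n(\gamma_n)+L.$$
The first inequality follows from the selection rule if $k\in I$, and from the definition of $h_I$ otherwise. The selected functions $\ell_n/L$ thus form a chain with budget $(R/L)^2$. This gives (B). $\square$

The passage from $U_n$ to $M_n$ is a functional version of the polarity between caps and dual caps used in polytope approximation [11].

**Lemma 3.6.** *For fixed $m\ge0$ and $\eta>0$, $N_m(R)\lesssim R^{b_m+\eta}$.*

**Proof.** Let $\bar b_m=\limsup_{R\to\infty}\log N_m(R)/\log R\le2$. Then $\bar b_0=1$. For $m\ge1$, fix $s$ and choose $R\to\infty$ so that $N_m(R)=R^{\bar b_m+o(1)}$.

Uniformly for $1\le L\le R$, we have $N_m(R/L)\le(R/L)^{\bar b_m}R^{o(1)}$. If (B) holds infinitely often, the bound $L\ge R^{1/s}$ therefore forces $\bar b_m\le(j+1)/2$. Otherwise (A) gives
$$\bar b_m\le j\big(2/s+1-\bar b_m/2\big)+\bar b_{m-j}.$$
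Since $s$ is arbitrarily large,
$$\bar b_1\le\tfrac43,\qquad\bar b_m\le\max\{\tfrac32,\ 1+\tfrac12\bar b_{m-2}\}\quad(m\ge2).$$
Induction yields $\bar b_m\le b_m$. $\square$

## 4 Complexity of Algorithm 3.1

**Theorem 4.1.** *Fix $\eta>0$ and a smooth 2-uniformly convex space $E$ of dimension $d\ge2$. Let $C_1\supset C_2\supset\cdots$ be closed convex sets with a common point $x^*$ such that $\Delta(x^*,x_0)\le1$. Put $x_n=\Pi_{C_n}x_0$. Then, for $0<\varepsilon\le\frac12$,*
$$\#\{n:\ \operatorname{dist}(x_n,C_{n+1})\ge\varepsilon\}\lesssim\varepsilon^{-a_d-\eta}.$$

**Proof.** Identify $E$ with $\mathbb R^d$. By equivalence of norms, we may measure the distance to $C_{n+1}$ in the Euclidean norm. Use the notation of Lemma 2.1, and note that $t_n\le1$. For each counted index $n$, there is a unit vector $u_n$ such that
$$\langle u_n,x_k-x_n\rangle\ge\varepsilon\qquad(k>n).$$

All counted indices except the first have $t_n\gtrsim\varepsilon^2$. We may therefore divide them into $O(\log(1/\varepsilon))$ classes, in each of which $r^2\le t_n<2r^2$ for some $r\in(0,1]$ and the same coordinate of $\xi_n$ has the largest modulus. Fix a class, and suppose that this is the last coordinate.

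Write $u_n=(u_n',0)+c_n\xi_n$ with $u_n'\in\mathbb R^{d-1}$. Then $|c_n||\xi_n|\le\sqrt d$. Hence $|u_n'|\lesssim1$ and, by Lemma 2.1, $|c_n|\le K/r$ for a constant $K$. Let $x_n'$ consist of the first $d-1$ coordinates of $x_n$. Lemma 2.1 gives
$$\varepsilon\le\langle u_n',x_k'-x_n'\rangle+\frac Kr(t_k-t_n)\qquad(k>n).\tag{8}$$

If $|u_n'|$ is less than a sufficiently small multiple of $\varepsilon$, then (8) gives $t_k-t_n\gtrsim\varepsilon r$. The class contains $O(1/\varepsilon)$ such indices.

Divide the others into $O(\log(1/\varepsilon))$ subclasses, according to the dyadic size of $|u_n'|_\infty$ and the position and sign of a coordinate attaining it. After permuting and reflecting coordinates, each subclass satisfies
$$u_n'=\kappa_n(1,\alpha_n),\qquad\kappa\le\kappa_n<2\kappa,\qquad\alpha_n\in[-1,1]^{d-2},$$
for some $\kappa\lesssim1$. Define
$$\ell_n(\alpha)=\frac2\varepsilon\Big(\kappa\langle(1,\alpha),x_n'\rangle+\frac Kr\,t_n\Big).$$
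Multiplying (8) by $\kappa/\kappa_n\in(\frac12,1]$ shows that these functions form a chain. Within the class, $t_k-t_n\le r^2$, so $\|\ell_k-\ell_n\|\lesssim\varepsilon^{-1}\sqrt{t_k-t_n}$. The budget is therefore $O(\varepsilon^{-2})$. Apply Lemma 3.6 with $m=d-2$ and $\eta/2$, and sum over the subclasses. $\square$

For the lower bounds, we prescribe the cuts first and construct the mapping afterwards. We say that the half-space $\{x:\langle u,x-w\rangle\ge h\}$, where $|u|=1$ and $h>0$, has *depth $h$ at $w$*.

**Lemma 4.2.** *Let $0<\nu\le1$ and $x^*\in\mathbb R^d$. To each point $w$ of a finite set, assign a half-space with unit normal $u_w$ and depth $h_w>0$ at $w$. Suppose that*
$$\langle u_w,x^*-w\rangle>h_w/\nu.\tag{9}$$
*Then there is a continuous quasi-nonexpansive $T$ with $F(T)=\{x^*\}$ and $\nu(Tw-w)=2h_wu_w$ at each of these points.*

**Proof.** By (9), $w'=w+2h_wu_w/\nu$ satisfies $|w'-x^*|<|w-x^*|$. Choose continuous functions $\psi_w:\mathbb R^d\to[0,1]$ with $\psi_w(w)=1$ and disjoint supports, on which $|x-x^*|>|w'-x^*|$. Put $Tx=x^*+\sum_w\psi_w(x)(w'-x^*)$. Then $Tx^*=x^*$, and $|Tx-x^*|<|x-x^*|$ for $x\ne x^*$. $\square$

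Take $B_1=B_2=0$, constants $\beta_n=\beta$ and $\delta_n=\delta$, and $\nu=(1-\beta)(1-\delta)$. With this $T$, Algorithm 3.1 adds exactly the assigned half-space when $w_n=w$, and its residual is then $2h_w$.

**Theorem 4.3.** *Fix $d\ge2$ and constants $\beta_n=\beta$, $\delta_n=\delta$ in $(0,1)$. Given $(\theta_n)$, let $\mathcal M(\varepsilon)$ be the supremum of*
$$\#\{n:\ |w_n-z_n|\ge\varepsilon\}$$
*over all problems and runs of Algorithm 3.1 with $\operatorname{dist}(x_0,\mathrm{Sol})\le1$. The following hold for small $\varepsilon>0$.*

- (i) *If $\theta_n\in[-1,0]$ for all $n$, then $\varepsilon^{-a_d}\lesssim\mathcal M(\varepsilon)\lesssim\varepsilon^{-a_d-\eta}$ for every fixed $\eta>0$.*
- (ii) *If $\theta_n\equiv\theta$ for a fixed $\theta\notin[-1,0]$, then $\mathcal M(\varepsilon)\asymp\varepsilon^{-2}$.*

*The upper bounds also hold for variable $\beta_n,\delta_n$. The lower bounds hold with $B_1=B_2=0$ and $T$ continuous.*

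**Proof.** *Upper bounds.* In (i), $w_n$ lies between $x_{n-1}$ and $x_n$. Lemma 3.2 gives
$$|w_n-z_n|\le2\max\{\operatorname{dist}(x_{n-1},C_{n+1}),\ \operatorname{dist}(x_n,C_{n+1})\}.$$
Apply Theorem 4.1 to $(C_n)$, $(C_{2n})$ and $(C_{2n-1})$. In (ii),
$$|w_n-z_n|\le2|x_{n+1}-x_n|+2|\theta||x_n-x_{n-1}|,$$
and $\sum|x_{n+1}-x_n|^2\le1$ by Lemma 2.1.

*Lower bound in* (i). Take a chain in $d-2$ variables with budget $R^2$ and length $N\gtrsim R^{a_d}$. Let $v_n\in\mathbb R^{d-1}$ be the coefficient vector of $(\ell_n-\ell_1)/(2R)$, with the constant term first. Then $|v_n|_1\le\frac12$. Put
$$r_n=1+t_n/R^2,\qquad\omega_n=\frac{(v_n,1)}{|(v_n,1)|},\qquad X_n=r_n\omega_n.$$
Radial projection onto the unit ball is nonexpansive. So, for $k>n$,
$$r_k(1-\langle\omega_n,\omega_k\rangle)\le|\omega_k-\omega_n|^2\le|v_k-v_n|^2\le r_k-r_n.$$
Thus the half-space $G_n=\{x:\langle\omega_n,x\rangle\ge r_n\}$ contains every $X_k$ with $k\ge n$. Its point of least norm is $X_n$.

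Let $u_n$ be the unit vector in the direction $\big((1,\alpha_n),-\langle(1,\alpha_n),v_n\rangle\big)$, and put $h=1/(8\sqrt d\,R)$. The chain property gives
$$\langle u_n,X_n\rangle=0,\qquad\langle u_n,X_k\rangle\ge2h\quad(k>n).$$
So $G_n'=\{x:\langle u_n,x\rangle\ge h\}$ has depth $h$ at $X_n$, and contains every later $X_k$ in its interior.

Take $x_0=0$ and add the cuts $G_1,G_1',G_2,\dots,G_{N-1}',G_N$ in this order. The successive projections are $0,X_1,Y_1,X_2,\dots,Y_{N-1},X_N$ for certain points $Y_n$. Since $Y_n\in\partial G_n'$, we have $Y_n\ne X_{n+1}$, and hence $r_n<|Y_n|<r_{n+1}$. Each point of the list is therefore excluded by the next cut, and the next point lies on the boundary of that cut. Assign to each point before $X_N$ the next cut.

It remains to account for inertia. Suppose that the algorithm has just moved from $x_{n-1}=w_{n-1}$ to $x_n$. If $\theta_n=0$, then $w_n=x_n$. If $\theta_n<0$, then $w_n\in[x_{n-1},x_n)$ lies outside the last cut, and we assign that same cut to $w_n$. Then $x_{n+1}=x_n$ and $w_{n+1}=x_n$, so the prescribed run continues.

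These assignments are consistent. For $\theta_n=-1$, the point and its cut are simply repeated. For $-1<\theta_n<0$, we have $|x_{n-1}|<|w_n|<|x_n|$, so the point is new.

All assigned points have norm at most $2$, and all depths are at most $4$. Every normal $u$ used above satisfies $\langle u,\mathbf e_1+\mathbf e_d\rangle\ge1/(2\sqrt d)$. Thus (9) holds for $x^*=K(\mathbf e_1+\mathbf e_d)$, with $K$ depending only on $d$ and $\nu$. Lemma 4.2 gives a run with residual $2h$ at each of $X_1,\dots,X_{N-1}$. Rescale by $1/|x^*|$ and take $R$ to be a small multiple of $1/\varepsilon$.

*Lower bound in* (ii). Work in the first two coordinates. For $0<h\le1$, put
$$x_0=X_0=(h,0),\qquad X_n=\big((-1)^nh,\ 1+4nh^2\big)\quad(1\le n\le h^{-2}).$$
For $k>n\ge1$,
$$\langle X_n-X_0,X_k-X_n\rangle\ge-4h^2+4(k-n)h^2\ge0.$$
In particular, $|X_n-X_0|$ is strictly increasing. Assign to $X_{n-1}$ the cut $\{x:\langle X_n-X_0,x-X_n\rangle\ge0\}$. It excludes $X_{n-1}$, retains all later points, and moves the iterate to $X_n$.

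The next inertial point has first coordinate $(-1)^n(1+2\theta)h$. Since $\theta\notin[-1,0]$, the number $\kappa=|1+2\theta|-1$ is positive. Assign to this point a cut of depth $\nu\kappa h$, with normal $\pm\mathbf e_1$ pointing towards the second coordinate axis. This cut contains every $X_k$. The iterate stays at $X_n$, and the following inertial point is $X_n$ itself.

Condition (9) holds for all these cuts when $x^*=K\mathbf e_2$ and $K$ is a sufficiently large constant. We obtain $\lfloor h^{-2}\rfloor$ residuals equal to $2\nu\kappa h$. Rescale and take $h\asymp\varepsilon$. $\square$

**Corollary 4.4.** *Fix $d\ge2$ and $a>a_d$. If all $\theta_n\in[-1,0]$ and $\operatorname{dist}(x_0,\mathrm{Sol})\le1$, then Algorithm 3.1 satisfies*
$$\sum_{n\ge1}|w_n-z_n|^a\lesssim1,\qquad\min_{n\le N}|w_n-z_n|\lesssim N^{-1/a}.$$

**Proof.** The residuals are uniformly bounded. Sum the upper bound of Theorem 4.3(i) over dyadic $\varepsilon$, with $\eta<a-a_d$. $\square$

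**Corollary 4.5.** *Fix $d\ge2$ and $r\ge2$. Let $T_1,\dots,T_r$ be quasi-nonexpansive on $\mathbb R^d$, with a common fixed point within distance one of $x_1=x_0$. Starting from $C_1=\mathbb R^d$, put*
$$C_{n+1}=\{x\in C_n:\ \max_i|x-T_ix_n|\le|x-x_n|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$
*In the worst case, the first $n$ with $\max_i|x_n-T_ix_n|<\varepsilon$ is $\varepsilon^{-a_d+o(1)}$ as $\varepsilon\to0$. The same is true within the class of continuous mappings.*

**Proof.** Since $\max_i|x_n-T_ix_n|\le2\operatorname{dist}(x_n,C_{n+1})$, Theorem 4.1 gives the upper bound.

For the lower bound, use the cuts $G_n,G_n'$ from the proof of Theorem 4.3, and Lemma 4.2 with $\nu=1$. Let both $T_1$ and $T_2$ produce $G_1$ at $0$. At $X_n$, let $T_1$ produce $G_{n+1}$ and $T_2$ produce $G_n'$. Put $T_i=T_1$ for $i>2$. The iterates are $0,X_1,\dots,X_N$, and all those before $X_N$ have maximal residual at least $2h$. Rescale as before. $\square$

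## 5 Illustrations

Table 1 compares Theorem 4.3 with the two classical bounds recalled in Section 1. Its entries are proved exponents, not numerical estimates.

**Table 1:** Exponent of $1/\varepsilon$ in the number of large residuals

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Classical upper bound, $\theta_n=0$ | 3/2 | 2 | 2 | 2 | 2 | 2 | 2 |
| Exact, $\theta_n\in[-1,0]$ | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 | 15/8 |
| Exact, constant $\theta\notin[-1,0]$ | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

**Example 5.1.** For $d=4$, a chain attaining the exponent is
$$n+|v|^2-2\Lambda\langle\alpha,v\rangle,\qquad0\le n<\Lambda^4,\quad v\in\{0,\dots,\Lambda-1\}^2.$$
Here $\Lambda$ is a power of two, and $v$ follows Hilbert's curve once for each $n$. The chain has length $\Lambda^6$ and budget $O(\Lambda^8)$. It produces about $\Lambda^6$ residuals of size $\asymp\Lambda^{-4}$, in agreement with $a_4=3/2$.

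## 6 Discussion

- (i) The interval $[-1,0]$ consists of exactly those parameters that keep $w_n$ between the last two iterates. Any constant positive inertia, however small, loses the finite-dimensional improvement in the number of large residuals.
- (ii) Theorem 4.3 counts large residuals, and its examples place other iterations between them. For the time of the *first* small residual of Algorithm 3.1, it gives only upper bounds. Corollary 4.5 determines the exponent of that time when there are at least two cuts per iteration.
- (iii) The mappings in the lower bounds are continuous and belong to the class used in [1], but they need not be nonexpansive. Whether nonexpansiveness lowers the exponents is not settled here. Neither is the removal of the loss $\varepsilon^{-\eta}$, nor the case of $p$-uniformly convex spaces with $p>2$.

## 7 Conclusion

For the Euclidean form of the algorithm of [1], with constant relaxation parameters and $d\ge2$, the worst-case number of large residuals has exponent $a_d$ for inertial parameters in $[-1,0]$. It has exponent $2$ for every other constant inertial parameter. The gap $2-a_d$ is positive in every dimension and halves each time the dimension increases by two.
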